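# Performance of Linear-Equality-Constrained Least-Squares Estimation with a Uniform and Sharp Error Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine the mean and the covariance of the exponentially weighted constrained least-squares (CLS) estimate and of its relaxed version (rCLS) for Gaussian input. The sample covariance matrix is never replaced by its expectation. Our formulas give every quadratic performance measure, including the mean-square deviation and the mean-square mismatch of the constraints. At the steady state, and for a forgetting factor $\lambda$ above an absolute threshold, their relative error is at most an absolute constant times $1-\lambda$. The constant does not depend on the system order, the input covariance, the constraints, the noise level, or the relaxation weight, and the order $1-\lambda$ is attained. The formulas also cover the transient. They show that the existing expression for the mismatch can be off by an arbitrarily large factor, however close $\lambda$ is to one.

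## I. INTRODUCTION

Adaptive filters in beamforming, multiuser detection, and linear-phase identification often have to obey linear equality constraints. The constraints can be built into a stochastic-gradient update [1] or into a least-squares update [2]. The second choice gives the constrained least-squares (CLS) algorithm. Replacing the constraints by a quadratic penalty [3] gives the relaxed (rCLS) algorithm of [4].

Arablouei and Doğançay [5] derived the steady-state bias, mean-square deviation (MSD), and mean-square mismatch (MSM) of both algorithms, along with a stability condition on the forgetting factor $\lambda$. Their derivation replaces the weighted sample covariance matrix by its expectation, uses Gaussian fourth moments, and discards some terms. It carries no error bound. Rigorous approximations for unconstrained recursive least squares exist when the order $L$ is fixed and $\lambda\to1$ [6].

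Random matrix theory treats orders proportional to the memory of the filter. Windowed least-squares receivers are analyzed in this regime in [7], [8], and diagonally loaded beamformers in [9]. Singh [10] recently gave a deterministic equivalent for the prediction risk of exponentially weighted ridge regression with a bounded input spectrum. It includes the inflation of the effective penalty that reappears in Section VI. Dimension-free multiplicative error bounds are known for ridge regression with equally weighted samples [11], [12]. They allow non-Gaussian data, but they depend on the spectrum and the penalty, and their rate for the total risk is about $n^{-1/2}$ for $n$ samples.

In this paper, we give the whole second-moment matrix of the deviation at time $n$ with the relative error
$$O\Big(1-\lambda+\frac1{n-L}\Big)$$
in the positive-semidefinite order, with an absolute constant (Theorem 1). The load $L(1-\lambda)$ may be small, moderate, or arbitrarily large. In the last case, the weights of the $L$ most recent samples already span an exponentially large range. The input covariance and the constraints may be arbitrarily ill-conditioned, and the relaxation weight may be infinite.

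The fixed-point equations that we use are the standard ones for separable covariance models [9], [13]. Gaussian integration by parts [13], differentiation along rotations [14], and leave-one-out identities are also established tools. Our contributions are the uniform error bound of sharp order, its matrix form, and a correction to the mean that makes this form possible. The main step is Lemma 1, in which the tools are combined so that every remainder is bounded by an absolute constant. The results are confined to temporally independent Gaussian input, and we do not evaluate the constants numerically.

## II. ALGORITHMS

The input $\mathbf x_n\in\mathbb R^L$ and the output $y_n$ are related by
$$y_n=\mathbf x_n^\top\mathbf h+v_n. \tag{1}$$
The constraints are $\mathbf C^\top\mathbf w=\mathbf f$, where $\mathbf C\in\mathbb R^{L\times K}$ has rank $K$ and $1\le K<L$. For $0<\lambda<1$, a weight $\mu>0$, and $n>L$, the rCLS estimate is
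$$\mathbf w_n=\arg\min_{\mathbf w}\ \sum_{i=1}^n\lambda^{n-i}(y_i-\mathbf x_i^\top\mathbf w)^2+\mu\|\mathbf C^\top\mathbf w-\mathbf f\|^2. \tag{2}$$
The CLS estimate minimizes the sum in (2) subject to the constraints. It is the limit of (2) as $\mu\to\infty$, so we treat it as the case $\mu=\infty$.

## III. PRE-ANALYSIS

### A. Assumptions and Performance Measures

*A1*: The vectors $\mathbf x_n$ are independent and $\mathcal N(\mathbf 0,\mathbf R)$, with $\mathbf R$ positive-definite.

*A2*: The noise is temporally uncorrelated and independent of the input, with mean zero and variance $\eta\ge0$.

The optimal constrained filter is
$$\mathbf g=\mathbf h+\mathbf R^{-1}\mathbf C(\mathbf C^\top\mathbf R^{-1}\mathbf C)^{-1}(\mathbf f-\mathbf C^\top\mathbf h).$$
As in [5], we put $\mathbf e=\mathbf h-\mathbf g$ and study the *deviation* $\mathbf d_n=\mathbf w_n-\mathbf g$ and the *mismatch* $\mathbf m_n=\mathbf C^\top\mathbf w_n-\mathbf f=\mathbf C^\top\mathbf d_n$.

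We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|X\|_p=(E|X|^p)^{1/p}$.

### B. Whitened Deviation

Choose $\mathbf J$ such that $\mathbf J^\top\mathbf J=\mathbf R$ and $B=\mu\mathbf J^{-\top}\mathbf C\mathbf C^\top\mathbf J^{-1}$ is diagonal. Its entries $b_j$ are the eigenvalues of $\mu\mathbf R^{-1}\mathbf C\mathbf C^\top$. Let $A=\mathrm{diag}(a_i)$ with $a_i=\lambda^{1-i}\ge1$. The $L\times n$ matrix $Z$ with columns $z_i=\mathbf J^{-\top}\mathbf x_{n+1-i}$ is standard Gaussian. Define $S=ZA^{-1}Z^\top$ and
$$Q=(B+S)^{-1},\qquad P=(A+Z^\top B^{-1}Z)^{-1},\qquad T=QZA^{-1}=B^{-1}ZP. \tag{3}$$
Let $\xi=\mathbf J\mathbf e$ and $v=(v_n,\dots,v_1)^\top$. The normal equations of (2) give
$$\mathbf J\mathbf d_n=QS\xi+Tv=\xi-QB\xi+Tv. \tag{4}$$
We analyze (4) for arbitrary $\xi$, finite $n$, and arbitrary $b_j\in(0,\infty)$. The values $b_j\in\{0,\infty\}$ and $n=\infty$ are reached by limits in Section IV-C.

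### C. Deterministic Parameters

Let $\bar s,\bar t>0$ solve
$$\bar s=\sum_{i=1}^n\bar P_i,\quad \bar t=\sum_{j=1}^L\bar Q_j,\qquad \bar P_i=\frac1{a_i+\bar t},\quad \bar Q_j=\frac1{b_j+\bar s}. \tag{5}$$
Put $F_a(x)=\sum_i x/(a_i+x)$ and $F_b(x)=\sum_jx/(b_j+x)$. Then (5) amounts to $F_a(\bar t)=F_b(F_a(\bar t)/\bar t)$. The left side increases strictly from $0$ to $n$, and the right side is nonincreasing with values in $(0,L]$. The solution therefore exists and is unique. It satisfies $\bar D:=\bar s\bar t=F_a(\bar t)=F_b(\bar s)\le L$.

Let $\bar P=\mathrm{diag}(\bar P_i)$, $\bar Q=\mathrm{diag}(\bar Q_j)$, $\hat t=1+\bar t$, and
$$\begin{gathered}\kappa_a=\sum_i\bar P_i^2,\quad\kappa_b=\sum_j\bar Q_j^2,\quad\phi_a=\sum_ia_i\bar P_i^2,\quad\phi_b=\sum_jb_j\bar Q_j^2,\\ \Gamma=\frac1{1-\kappa_a\kappa_b},\quad\bar\alpha=\kappa_b\Gamma,\quad\bar\beta=\kappa_a\Gamma,\quad\varepsilon=\frac1{\hat t\phi_a}.\end{gathered} \tag{6}$$
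Since $\phi_a=\bar s-\bar t\kappa_a>0$ and $\phi_b=\bar t-\bar s\kappa_b\ge0$, we have $1\le\Gamma<\infty$ and
$$\kappa_b\phi_a+\phi_b=\bar t/\Gamma,\qquad \phi_a/\kappa_a+\phi_b=\bar s/\bar\beta. \tag{7}$$
Together with $\bar P_i\le1/\hat t$ and $\bar Q_j\le1/\bar s$, these relations give
$$\kappa_a\le\frac{\bar s}{\hat t},\quad\kappa_b\le\frac{\bar t}{\bar s},\quad\frac1{\bar s\hat t}\le\varepsilon,\quad\bar\alpha\le\varepsilon\hat t^2,\quad\bar\beta\le\varepsilon\bar s^2. \tag{8}$$

The parameter $\varepsilon$ obeys
$$\varepsilon\le\varepsilon_n:=\frac{1-\lambda}\lambda+\frac1{n-L}. \tag{9}$$
To see this, let $\vartheta=(1-\lambda)/\lambda$, $x_i=\hat t\bar P_i$, and $\ell_i=a_i\bar P_i$, also for $i=n+1$. Then $x_1=1$ and $x_i=(1+\vartheta\ell_i)x_{i+1}$. Hence $1/\varepsilon=\sum_{i\le n}\ell_ix_i\ge(1-x_{n+1})/\vartheta$. Also, $1/x_{n+1}\ge1+\vartheta\sum_{i\le n}\ell_i=1+\vartheta(n-\bar D)$. These two bounds imply (9).

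### D. Identities and Conventions

Define
$$t=\operatorname{tr}Q,\quad s=\operatorname{tr}P,\quad\alpha=\operatorname{tr}Q^2,\quad\beta=\operatorname{tr}P^2,\quad N_i=(T^\top T)_{ii},\quad M=\sum_iN_i,$$
and $D=\operatorname{tr}Z^\top T=n-\operatorname{tr}AP=L-\operatorname{tr}BQ$. Directly from (3),
$$Q=QBQ+TAT^\top,\quad QBT=TAP,\quad Z^\top T=I-AP,\quad Z^\top Q=AT^\top, \tag{10}$$
$$dQ=-Q\,dZ\,T^\top-T\,dZ^\top Q,\qquad dT=Q\,dZ\,P-T\,dZ^\top T. \tag{11}$$

Replacing $(Z,A,B)$ by $(Z^\top,B,A)$ exchanges $Q$ with $P$, $t$ with $s$, $\alpha$ with $\beta$, and $T$ with $T^\top$. It preserves $M$ and $D$. We call the resulting statements *dual*. In dual estimates, the scales $\hat t$ and $\bar s$ exchange roles.

A *$k$-minor* is the model left after deleting at most $k$ columns and rows of $Z$ in total, along with their $a_i$ and $b_j$. Superscripts $(i)$, $(\mathcal I)$ indicate deleted columns, and $(j)$, $(\mathcal J)$ indicate deleted rows. The quantities of Section III-C always refer to the full model. Schur complementation gives the principal blocks
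$$P_{\mathcal I\mathcal I}=(A_{\mathcal I}+Z_{\mathcal I}^\top Q^{(\mathcal I)}Z_{\mathcal I})^{-1},\qquad Q_{\mathcal J\mathcal J}=(B_{\mathcal J}+Z_{\mathcal J}P^{(\mathcal J)}Z_{\mathcal J}^\top)^{-1}, \tag{12}$$
where $Z_{\mathcal I}$ and $Z_{\mathcal J}$ are the deleted columns and rows. If $r^\top$ is row $j$ of $Z$, the Sherman–Morrison formula gives
$$\begin{gathered}P=P^{(j)}-Q_{jj}P^{(j)}rr^\top P^{(j)},\\ (TT^\top)_{jj}=Q_{jj}^2\|P^{(j)}r\|^2,\qquad(Q^2)_{jj}=Q_{jj}^2(1+\|T^{(j)}r\|^2),\\ M-M^{(j)}=-2Q_{jj}\,r^\top T^{(j)\top}T^{(j)}P^{(j)}r+(Q^2)_{jj}\|P^{(j)}r\|^2.\end{gathered} \tag{13}$$

We write $X\prec x$ if, for every fixed $p$ and $k$, we have $\|X\|_p\le Cx$ in the $k$-minors under consideration whenever $\varepsilon$ is small enough. The constant and the threshold may depend only on $p$ and $k$. Such bounds can be summed, and a fixed number of them can be multiplied. Only finitely many $p$ and $k$ are needed in the end, so the final constants are absolute. We use without comment the Gaussian bounds $\|r^\top Xr-\operatorname{tr}X\|_p\le C_p\|X\|_F$ and $\|r^\top Xr\|_p\le C_p\|X\|_*$ for fixed $X$.

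For a field $V(Z)\in\mathbb R^{L\times n}$, let $\partial_V$ be the derivative along $V$, and let $\delta(V)=\operatorname{tr}Z^\top V-\operatorname{div}V$. Gaussian integration by parts and the product rule read
$$E[\delta(V)X]=E[\partial_VX],\qquad\delta(XV)=X\delta(V)-\partial_VX. \tag{14}$$
All functions used below are locally Lipschitz and, together with their derivatives, of polynomial growth. Thus (14) applies.

### E. Effective Number of Parameters

For $X\succeq0$, let $\tau_m(X)$ be the sum of its eigenvalues other than the $m$ largest. In a $k$-minor, let $\tilde F_a$ be the part of $F_a$ belonging to the retained columns, and put
$$\omega=\alpha\tilde F_a'(t)/t,\qquad\Delta_1=D-\tilde F_a(t),\qquad\Delta_2=F_a(t)-\bar D.$$
If no row is retained, then $t=\alpha=D=0$, and we put $\omega=0$.

**Lemma 1.** *Let $\sigma\in\mathbb R$ and $m\ge0$. In any $k$-minor, under the probability measure whose density with respect to the law of $Z$ is proportional to $(1+\tau_m(Q))^\sigma$,*
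$$\|\omega\|_p+\|\Delta_1\|_p\le C,\qquad\|\Delta_2\|_p\le C(1+k),$$
*where $C$ depends only on $p$ and $\sigma$. For $\sigma=0$, the dual of the first bound also holds.*

*Proof.* If no row is retained, then $\bar D\le L\le k$ and the claim is trivial. Otherwise, we construct three fields. In this proof, $O(\cdot)$ denotes a bound valid for every $Z$.

Let $V_i$ be $T$ with all columns but the $i$th set to zero. By (10) and (11),
$$\delta(V_i)=1-(a_i+t)P_{ii}+N_i,\qquad\delta(QV_i)=(a_i+t)N_i-\alpha P_{ii}+2(T^\top QT)_{ii}. \tag{15}$$
With $c_i=a_i/(a_i+t)$, define
$$U_1=\sum_ic_iV_i,\qquad U_2=\sum_i\frac{c_i}t\Big(\frac{\alpha V_i}{a_i+t}-QV_i\Big).$$
The logarithmic derivatives of $t$, $a_i+t$, and $\alpha$ along $V_i$ are $O(N_i)$. Those of $t$ and $a_i+t$ along $QV_i$ are $O(tN_i)$. Moreover, $\alpha\le t^2$, $(T^\top QT)_{ii}\le tN_i$, and $c_i\le a_i/t$. The terms containing $P_{ii}$ cancel in $\delta(U_2)$. Hence $\delta(U_1)-\Delta_1$ and $\delta(U_2)-\omega$ are both $O(\sum_ia_iN_i/t)$. Since $\sum_ia_iN_i\le t$ by (10),
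$$\delta(U_1)=\Delta_1+O(1),\qquad\delta(U_2)=\omega+O(1). \tag{16}$$

The third field is a rotation. Let $\Pi=\mathrm{diag}(\pi_j)$ with $\pi_j=\bar s\bar Q_j\in(0,1)$, and put
$$U_3=(\Pi Q-Q\Pi)Z/t.$$
For a constant antisymmetric $\Omega$, we have $\delta(\Omega Z)=0$ and
$$\partial_{\Omega Z}Q=\Omega Q-Q\Omega+Q(\Omega B-B\Omega)Q.$$
Expanding $\Pi Q-Q\Pi$ in the elementary antisymmetric matrices therefore gives
$$\delta(tU_3)=-\sum_{j<l}(\pi_j-\pi_l)\big[Q_{ll}-Q_{jj}+(b_l-b_j)(Q_{jj}Q_{ll}+Q_{jl}^2)\big].$$
The terms with $Q_{jl}^2$ total at most $\operatorname{tr}QBQ\le t$ in absolute value. The rest of the bracket equals $Q_{ll}(1-b_jQ_{jj})-Q_{jj}(1-b_lQ_{ll})$. Use $\pi_jb_j=\bar s(1-\pi_j)$ and $\operatorname{tr}\Pi=\bar D+O(k)$, and put $\theta=\operatorname{tr}(\Pi Q)/t\in[0,1]$. Summation yields
$$\delta(tU_3)/t=\theta(D-\bar D)+(1-\theta)\bar s(t-\bar t)+O(1+k). \tag{17}$$

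Next we bound the derivatives along the fields. Let $u$ range over an orthonormal eigenbasis of $Q$, let $x$ be its eigenvalue, and put $x'=u^\top(\partial_UQ)u$. For $U=U_1$ or $U_2$, (11) and $TAT^\top\preceq Q$ give $|x'|\le2x^2/t$. For $U=U_3$,
$$|x'|=\frac{2x}t\,\big|u^\top\Pi QBQu-u^\top Q\Pi BQu\big|\le\frac{2x}t(\|QBQu\|+x).$$
Because $0\preceq QBQ\preceq Q$, all three fields satisfy
$$|x'|\le4x,\qquad|\partial_Ut|\le\sum|x'|\le4\alpha/t. \tag{18}$$
Thus $t$, $\alpha$, $\omega$, and $1+\tau_m(Q)$ have logarithmic derivatives $O(1)$ almost everywhere. For $\omega$, this uses $t|\tilde F_a''|\le2\tilde F_a'$. For $\tau_m$, it uses that $\tau_m(Q)$ is the minimum of $\operatorname{tr}(XQ)$ over orthogonal projections $X$ of corank $m$. It also follows that $\delta(U_3)$ equals the right side of (17). With $\Lambda=\mathrm{diag}(c_i)$, (10) further gives
$$|\partial_{U_1}D|=2\big|\operatorname{tr}\{(A^{1/2}PA^{1/2})(A^{1/2}T^\top TA^{1/2})\Lambda A^{-1}\}\big|\le2\cdot1\cdot t\cdot t^{-1}=2.$$
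Consequently, $|\partial_{U_1}\Delta_1|\le2+4\omega$ and $|\partial_{U_3}\Delta_2|\le4(\omega+k)$.

Let $\langle\cdot\rangle$ denote the expectation in the statement. By (14) and (18), $\langle(\delta(U)+O(|\sigma|))X\rangle=\langle\partial_UX\rangle$ for each field. Taking $U_2$ and $X=\omega^p$ gives $\langle\omega^{p+1}\rangle\le C\langle\omega^p\rangle$ for $p=0,1,\dots$. For even $p$, taking $U_1$ and $X=\Delta_1^{p-1}$ gives
$$\langle\Delta_1^p\rangle\le C\big\langle|\Delta_1|^{p-1}+(1+\omega)\Delta_1^{p-2}\big\rangle.$$
Hölder's inequality proves the first bound. Only the positivity of the $a_i$ and $b_j$ was used for it, so its dual holds.

Finally, with the sum taken over the full model,
$$\Delta_2=(t-\bar t)\sum_i\frac{a_i\bar P_i}{a_i+t}. \tag{19}$$
So $\bar s(t-\bar t)$ has the sign of $\Delta_2$ and at least its magnitude. Also, $|D-\bar D-\Delta_2|\le|\Delta_1|+k$. Taking $U_3$ and $X=\Delta_2^{p-1}$ and using (17), we obtain
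$$\langle\Delta_2^p\rangle\le C\big\langle(1+k+|\Delta_1|)|\Delta_2|^{p-1}+(\omega+k)\Delta_2^{p-2}\big\rangle.$$
Hölder's inequality proves the second bound. ∎

### F. Moment Bounds

**Lemma 2.** *For each $\sigma\in\mathbb R$ there is $c_\sigma>0$ such that, in every $k$-minor with $1+k+m\le c_\sigma/\varepsilon$,*
$$E[(1+\tau_m(Q))^\sigma]\le2\cdot4^{|\sigma|}\,\hat t^{\,\sigma}.$$

*Proof.* Under the measure of Lemma 1, the event $\mathcal E=\{\omega\le C,\ |\Delta_2|\le C(1+k)\}$ has probability at least $1/2$ for some $C=C(\sigma)$. By (19) and $a_i\ge1$,
$$|\Delta_2|\ge\frac{|t-\bar t|}{\varepsilon\max(\hat t,1+t)}.$$
For small $c_\sigma$, it follows that $\hat t/2\le1+t\le2\hat t$ on $\mathcal E$. Then
$$\tilde F_a'(t)\ge\frac{\phi_a}4-\frac k{1+t}\ge\frac1{16\varepsilon(1+t)}.$$
Hence $\alpha\le16C\varepsilon(1+t)^2$ and $t-\tau_m(Q)\le\sqrt{m\alpha}\le(1+t)/2$. Thus $1+\tau_m(Q)\in[\hat t/4,2\hat t]$ on $\mathcal E$. The lower bound on the probability of $\mathcal E$ says that $E[(1+\tau_m)^\sigma]\le2E[(1+\tau_m)^\sigma1_{\mathcal E}]$, which finishes the proof. ∎

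We need the following bound from [15, Prop. 10.4]. If $G$ is an $m\times(m+q)$ standard Gaussian matrix with $m\ge2$ and $q\ge4$, its pseudoinverse satisfies
$$\Pr\Big\{\|G^\dagger\|\ge\frac{e\sqrt{m+q}}{q+1}\,x\Big\}\le x^{-q},\qquad x\ge1. \tag{20}$$

**Lemma 3.** *In every $k$-minor with fixed $k$,*
$$P_{ii}\prec\bar P_i,\qquad Q_{jj}\prec\bar Q_j,\qquad\|P\|\prec\varepsilon\bar s,\qquad\|Q\|\prec\varepsilon\hat t.$$

*Proof.* We use three facts.

(a) If $X_l>0$ and $\|1/X_l\|_p\le C/w_l$, then $\|1/\sum X_l\|_p\le C/\sum w_l$. This follows from $(\sum w_l)^2\le\sum X_l\cdot\sum w_l^2/X_l$.

(b) Let $X\succeq0$ be fixed, and let $G$ be standard Gaussian with at most $m$ columns, where $m\ge4p$. Then $\lambda_{\min}(G^\top XG)\ge\tau_{2m}(X)/\zeta$ for some $\zeta\ge1$ with $\|\zeta\|_p\le C_p$. To prove it, assume that $G$ has exactly $m$ columns and that $X=\mathrm{diag}(x_1\ge x_2\ge\cdots)$, padded with zeros. Split the rows of $G$ into consecutive $2m\times m$ blocks $G_l$. Then $G^\top XG\succeq\sum_{l\ge1}x_{2ml}G_l^\top G_l$ and $2m\sum_lx_{2ml}\ge\tau_{2m}(X)$. Now apply (20) and (a).

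(c) If $X\succeq0$ has diagonal blocks $X_l$, then $\|X\|\le\sum\|X_l\|$ and $\tau_m(X)\ge\sum\tau_m(X_l)$. Indeed, $X=\sum X^{1/2}I_lX^{1/2}$ with coordinate projections $I_l$, and the $l$th summand has the nonzero spectrum of $X_l$. The sum of the $m$ largest eigenvalues is subadditive.

Fix the required moment order, and take $m=\lfloor c/\varepsilon\rfloor$ with $c$ small enough for the applications of Lemma 2 below. Split the retained columns into consecutive blocks $\mathcal I$ of size $m$, the last possibly shorter. By (12) and (b),
$$\|P_{\mathcal I\mathcal I}\|\le\zeta\max\Big\{1,\frac{\hat t}{1+\tau_{2m}(Q^{(\mathcal I)})}\Big\}\max_{i\in\mathcal I}\bar P_i.$$
Lemma 2 with negative $\sigma$ bounds the required moment of the prefactor. This gives $P_{ii}\prec\bar P_i$. Since the $\bar P_i$ decrease, their block maxima total at most $1/\hat t+\bar s/m$. By (c) and (8), $\|P\|\prec\varepsilon\bar s$.

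Now use consecutive blocks of size $4m$. For each complete block, the arithmetic–harmonic mean inequality gives $\tau_{2m}(P_{\mathcal I\mathcal I})\ge(2m)^2/\operatorname{tr}(P_{\mathcal I\mathcal I}^{-1})$. By (12) and Lemma 2 with positive $\sigma$,
$$\|\operatorname{tr}(P_{\mathcal I\mathcal I}^{-1})\|_p\le Cm\big/\min_{i\in\mathcal I}\bar P_i.$$
Summing over the complete blocks, we have $4m\sum_{\mathcal I}\min_{\mathcal I}\bar P_i\ge\bar s-(4m+k)/\hat t\ge\bar s/2$. Facts (a) and (c) give $\|\bar s/\tau_{2m}(P)\|_p\le C$.

Finally, order the rows by increasing $b_j$ and split them into blocks $\mathcal J$ of size $m$. As $P^{(\mathcal J)}\succeq P$, (12) and (b) give
$$\|Q_{\mathcal J\mathcal J}\|\le\zeta\max\{1,\bar s/\tau_{2m}(P)\}\max_{j\in\mathcal J}\bar Q_j.$$
The block maxima total at most $1/\bar s+\bar t/m\le C\varepsilon\hat t$. The two bounds on $Q$ follow. ∎

**Lemma 4.** *In every $k$-minor with fixed $k$,*
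$$1+M\prec\Gamma,\qquad\alpha\prec\bar\alpha,\qquad\beta\prec\bar\beta,\qquad M\prec\kappa_b\bar\beta=\kappa_a\bar\alpha.$$
*The following bounds and their duals also hold:*
$$s^{(j)}-s\prec\bar\beta/\bar s,\qquad\beta^{(j)}-\beta\prec\varepsilon\bar\beta,\qquad M^{(j)}-M\prec\varepsilon\Gamma. \tag{21}$$

*Proof.* Lemma 1 gives $\alpha F_a'(t)/t\le\omega+k\prec1$. Lemma 3 gives $t\prec\bar t$, and $F_a'(t)\ge\phi_a/\max(1,t/\bar t)^2$. So $\alpha\prec\bar t/\phi_a$, and dually $\beta\prec\bar s/\phi_b$. Summing the formula for $(TT^\top)_{jj}$ in (13), and its dual, we get $M\prec\kappa_b\bar s/\phi_b$ and $M\prec\kappa_a\bar t/\phi_a$. By (7),
$$M\bar t/\Gamma=M(\kappa_b\phi_a+\phi_b)\prec\kappa_a\kappa_b\bar t+\kappa_b\bar s\le2\bar t.$$
This proves $1+M\prec\Gamma$. Substitution in (13) and its dual gives $\alpha\prec\bar\alpha$ and $\beta\prec\bar\beta$, and then $M\prec\kappa_b\bar\beta$. The bounds (21) follow from (13), (8), Lemma 3, and $0\le\beta^{(j)}-\beta\le2\|P^{(j)}\|(s^{(j)}-s)$. ∎

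### G. Fluctuations and Means of the Traces

**Lemma 5.** *In the full model, $s-\bar s\prec\sqrt{\varepsilon\bar\beta}$ and $t-\bar t\prec\sqrt{\varepsilon\bar\alpha}$. The first bound persists after deleting at most two rows, and the second after deleting at most two columns.*

*Proof.* Let $X=s-\bar s+(t-\bar t)\operatorname{tr}(\bar PP)$ and $V=T\bar P$. By (15), $\delta(V)=-X+\sum_i\bar P_iN_i$, where
$$\sum_i\bar P_iN_i\le M/\hat t\prec\bar\beta/\bar s\le\sqrt{\varepsilon\bar\beta}.$$
By (11) and its dual, $\|\partial_VP\|_*\le2\|P\|M/\hat t$ and $|\partial_Vt|\le2\|Q\|M/\hat t$. Lemma 3 gives $\operatorname{tr}(\bar PP)\prec\kappa_a$ and $t-\bar t\prec\hat t$. Hence $\partial_VX\prec\varepsilon\bar\beta$. Applying (14) to $X^{p-1}$ with even $p$, and then Hölder's inequality, gives $X\prec\sqrt{\varepsilon\bar\beta}$. Dually,
$$t-\bar t+(s-\bar s)\operatorname{tr}(\bar QQ)\prec\sqrt{\varepsilon\bar\alpha}.$$

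Lemma 1, including its dual part, shows that $F_a(t)-\bar D\prec1$ and $F_b(s)-\bar D\prec1$. Using (19), its dual, $t\prec\bar t$, and $s\prec\bar s$, we get $\phi_a(t-\bar t)\prec1$ and $\phi_b(s-\bar s)\prec1$. By (7),
$$\frac{\bar s}{\bar\beta}|s-\bar s|=\Big(\frac{\phi_a}{\kappa_a}+\phi_b\Big)|s-\bar s|\prec\frac{\phi_a}{\kappa_a}\sqrt{\varepsilon\bar\beta}+1.$$
Thus $s-\bar s\prec\sqrt{\varepsilon\bar\beta}$. Next, $t-\bar t\prec\sqrt{\varepsilon\bar\alpha}+\kappa_b\sqrt{\varepsilon\bar\beta}$, and $\kappa_b^2\bar\beta\le\bar\alpha$. The statements about deletions follow from (21). ∎

**Lemma 6.** *In the full model,*
$$E[(TT^\top)_{jj}]=\bar\beta\bar Q_j^2(1+O(\varepsilon)),\qquad E[N_i]=\bar\alpha\bar P_i^2(1+O(\varepsilon)).$$
*Moreover, $E[\beta^{(\mathcal J)}]=\bar\beta(1+O(\varepsilon))$ for $|\mathcal J|\le2$.*

*Proof.* Let $Y=r^\top P^{(j)}r-\bar s$, so that $Y\prec\sqrt{\bar\beta}$. By (12),
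$$Q_{jj}=\bar Q_j(1-\bar Q_jY+\bar Q_jQ_{jj}Y^2),\qquad\bar Q_jY\prec\sqrt\varepsilon,\qquad\bar Q_jQ_{jj}Y^2\prec\varepsilon. \tag{22}$$
Consider $W=c+r^\top Xr$, where $c\ge0$ is constant, $X\succeq0$ depends only on the other rows, and $c+\operatorname{tr}X\prec w$. Averaging over $r$ gives
$$E_r[YW]=(s^{(j)}-\bar s)(c+\operatorname{tr}X)+2\operatorname{tr}(P^{(j)}X)\prec\varepsilon\bar sw.$$
Hence $E[Q_{jj}^lW]=\bar Q_j^l(E[W]+O(\varepsilon w))$ for $l=1,2$.

Taking $W=1$ gives $E[t]=\bar t(1+O(\varepsilon))$. Put $\Gamma'=1+E[M]$. Using (13), (21), and their duals, we also get
$$E[(Q^2)_{jj}]=\bar Q_j^2(\Gamma'+O(\varepsilon\Gamma)),\qquad E[(P^2)_{ii}]=\bar P_i^2(\Gamma'+O(\varepsilon\Gamma)),$$
$$E[(TT^\top)_{jj}]=\bar Q_j^2(E[\beta]+O(\varepsilon\bar\beta)),\qquad E[N_i]=\bar P_i^2(E[\alpha]+O(\varepsilon\bar\alpha)).$$
The trace of the first identity in (10) is $t=\sum_ia_iN_i+\sum_jb_j(Q^2)_{jj}$. Its terms are all nonnegative, so no relative accuracy is lost in
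$$E[t]=(\kappa_b\phi_a+\phi_b)(\Gamma'+O(\varepsilon\Gamma))=\bar t\,(\Gamma'/\Gamma+O(\varepsilon)).$$
Therefore $\Gamma'=\Gamma(1+O(\varepsilon))$. Substituting back and using (21) proves the claims. ∎

## IV. PERFORMANCE OF rCLS

Let $\mathbf H=(\bar s\mathbf R+\mu\mathbf C\mathbf C^\top)^{-1}$ and $\bar{\mathbf e}=\mathbf e-\bar s\mathbf H\mathbf R\mathbf e$. Define
$$\begin{aligned}\nu&=\bar\beta^2\big(\kappa_b\kappa_a^{-2}\operatorname{tr}\bar P^3-\operatorname{tr}\bar Q^3\big),\\ \bar{\mathbf d}&=\bar s\mathbf H\mathbf R\mathbf e+\mathbf H\mathbf R(\nu\mathbf I-\bar\beta\mathbf H\mathbf R)\bar{\mathbf e},\\ \boldsymbol\Sigma&=\bar\beta\,\mathbf H\big[(\eta+\bar{\mathbf e}^\top\mathbf R\bar{\mathbf e})\mathbf R+\mathbf R\bar{\mathbf e}\bar{\mathbf e}^\top\mathbf R\big]\mathbf H.\end{aligned} \tag{23}$$
Evaluating (23) requires the root of one monotone scalar equation, namely (5). For $\mu=\infty$, the formulas are read as limits. For $n=\infty$, the sums over $i$ are convergent series, and the moments of $\mathbf d_n$ stand for their steady-state limits.

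**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Assume A1 and A2, $L<n\le\infty$, $0<\mu\le\infty$, and*
$$\varepsilon_n=\frac{1-\lambda}{\lambda}+\frac1{n-L}\le\varepsilon_0.$$
*Then*
$$(E[\mathbf d_n]-\bar{\mathbf d})(E[\mathbf d_n]-\bar{\mathbf d})^\top\preceq c^2\varepsilon_n^2\,\boldsymbol\Sigma, \tag{24}$$
$$(1-c\varepsilon_n)\boldsymbol\Sigma\preceq\operatorname{Cov}[\mathbf d_n]\preceq(1+c\varepsilon_n)\boldsymbol\Sigma, \tag{25}$$
$$(1-c\varepsilon_n)(\bar{\mathbf d}\bar{\mathbf d}^\top+\boldsymbol\Sigma)\preceq E[\mathbf d_n\mathbf d_n^\top]\preceq(1+c\varepsilon_n)(\bar{\mathbf d}\bar{\mathbf d}^\top+\boldsymbol\Sigma). \tag{26}$$

The proof occupies Sections IV-A to IV-C. Put $\Theta=\bar Q^{-1}(\bar Q-Q)\bar Q^{-1}$ and $\bar\xi=\xi-\bar s\bar Q\xi=\bar QB\xi$. Then (4) becomes
$$\mathbf J\mathbf d_n=\bar s\bar Q\xi+\bar Q\Theta\bar\xi+Tv. \tag{27}$$
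Since $\mathbf H=\mathbf J^{-1}\bar Q\mathbf J^{-\top}$, the whitened forms of (23) are
$$\mathbf J\bar{\mathbf d}=\bar s\bar Q\xi+\bar Q(\nu I-\bar\beta\bar Q)\bar\xi,\qquad\mathbf J\boldsymbol\Sigma\mathbf J^\top=\bar\beta\bar Q\big[(\eta+\|\bar\xi\|^2)I+\bar\xi\bar\xi^\top\big]\bar Q. \tag{28}$$
Changing the sign of a row of $Z$ preserves its law and conjugates $\Theta$ and $TT^\top$ by a sign matrix. In particular, $E[\Theta]$ and $E[TT^\top]$ are diagonal.

### A. Mean Deviation

Let $s_1=E[s]-\bar s$ and $t_1=E[t]-\bar t$. By (14) and (15), $E[(a_i+t)P_{ii}]=1+E[N_i]$. Lemma 5 and the dual of (22) give
$$E[(t-\bar t)(P_{ii}-\bar P_i)]=O(\sqrt\varepsilon\,\bar\alpha\bar P_i^2).$$
With Lemma 6 and duality, we obtain
$$\begin{aligned}E[P_{ii}]&=\bar P_i-t_1\bar P_i^2+\bar\alpha\bar P_i^3(1+O(\sqrt\varepsilon)),\\ E[Q_{jj}]&=\bar Q_j-s_1\bar Q_j^2+\bar\beta\bar Q_j^3(1+O(\sqrt\varepsilon)).\end{aligned} \tag{29}$$

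Sum the first line over $i$ and multiply by $\phi_a/\kappa_a$. Separately, insert both lines in the identity $\sum_ia_i(P_{ii}-\bar P_i)=\sum_jb_j(Q_{jj}-\bar Q_j)$, whose two sides equal $\bar D-D$. This gives
$$\frac{\phi_a}{\kappa_a}s_1+\phi_at_1=\frac{\phi_a\bar\alpha}{\kappa_a}\operatorname{tr}\bar P^3+O(\sqrt\varepsilon),$$
$$\phi_bs_1-\phi_at_1=\bar\beta\operatorname{tr}(B\bar Q^3)-\bar\alpha\operatorname{tr}(A\bar P^3)+O(\sqrt\varepsilon).$$
Here we used that each of the three explicit terms on the right has magnitude at most one, by (7).

Add the two equations, and substitute $\operatorname{tr}(A\bar P^3)=\kappa_a-\bar t\operatorname{tr}\bar P^3$ and $\operatorname{tr}(B\bar Q^3)=\kappa_b-\bar s\operatorname{tr}\bar Q^3$. By (7), the result is $(\bar s/\bar\beta)s_1=(\bar s/\bar\beta)\nu+O(\sqrt\varepsilon)$. Using (8), we conclude that
$$s_1=\nu+O\big(\varepsilon\sqrt{\bar\beta}\big),\qquad|\nu|\le2\bar\beta/\bar s\le2\varepsilon\bar s. \tag{30}$$
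By (29), $E[\Theta_{jj}]=\nu-\bar\beta\bar Q_j+O(\varepsilon\sqrt{\bar\beta})$. For every vector $x$, it follows that
$$|x^\top\mathbf J(E[\mathbf d_n]-\bar{\mathbf d})|\le C\varepsilon\sqrt{\bar\beta}\,\|\bar Qx\|\,\|\bar\xi\|\le C\varepsilon\,(x^\top\mathbf J\boldsymbol\Sigma\mathbf J^\top x)^{1/2}.$$
In view of (9), this is (24).

### B. Mean-Square Deviation

Take $\mathcal J=\{j,l\}$ with $j\ne l$. Put $P'=P^{(\mathcal J)}$, $s'=\operatorname{tr}P'$, and $\Xi=Z_{\mathcal J}P'Z_{\mathcal J}^\top-\bar sI$. By (12),
$$\Theta_{\mathcal J\mathcal J}=\Xi-\Xi\bar Q_{\mathcal J}\Xi+\Xi\bar Q_{\mathcal J}\Xi Q_{\mathcal J\mathcal J}\Xi.$$
By Lemmas 3–5, the norms of the three terms are $\prec\sqrt{\bar\beta}$, $\prec\sqrt{\varepsilon\bar\beta}$, and $\prec\varepsilon\sqrt{\bar\beta}$, respectively. Given $P'$, any third joint moment of entries of $\Xi$ is at most a constant times
$$\operatorname{tr}P'^3+|s'-\bar s|\operatorname{tr}P'^2+|s'-\bar s|^3\prec\varepsilon\bar s\bar\beta.$$
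Since $\|\bar Q_{\mathcal J}\|\le1/\bar s$, the second moments of the entries of $\Theta_{\mathcal J\mathcal J}$ and of $\Xi$ differ by $O(\varepsilon\bar\beta)$. Given $P'$, the means of $\Xi_{jl}^2$, $\Xi_{jj}^2$, and $\Xi_{jj}\Xi_{ll}$ are $\operatorname{tr}P'^2$, $2\operatorname{tr}P'^2+(s'-\bar s)^2$, and $(s'-\bar s)^2$. Also, $E[\Theta_{jj}]=O(\sqrt{\varepsilon\bar\beta})$. Lemmas 5 and 6 now yield
$$E[\Theta_{jl}^2]=\bar\beta+O(\varepsilon\bar\beta),\quad\operatorname{Var}[\Theta_{jj}]=2\bar\beta+O(\varepsilon\bar\beta),\quad\operatorname{Cov}[\Theta_{jj},\Theta_{ll}]=O(\varepsilon\bar\beta).$$

By the sign symmetry, the $(j,j)$ entry of $\operatorname{Cov}[\Theta\bar\xi]$ is $\sum_l\operatorname{Var}[\Theta_{jl}]\bar\xi_l^2$. For $j\ne l$, the $(j,l)$ entry is $\bar\xi_j\bar\xi_l(E[\Theta_{jl}^2]+\operatorname{Cov}[\Theta_{jj},\Theta_{ll}])$. Bounding the off-diagonal errors in the Frobenius norm gives
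$$\big\|\operatorname{Cov}[\Theta\bar\xi]-\bar\beta(\|\bar\xi\|^2I+\bar\xi\bar\xi^\top)\big\|\le C\varepsilon\bar\beta\|\bar\xi\|^2.$$
The term $Tv$ in (27) is uncorrelated with the others. By Lemma 6, its covariance is diagonal with entries $\eta\bar\beta\bar Q_j^2(1+O(\varepsilon))$. Comparison with (28) proves (25).

For any $\mathbf x$, (24) gives
$$\big|(\mathbf x^\top E[\mathbf d_n])^2-(\mathbf x^\top\bar{\mathbf d})^2\big|\le C\varepsilon_n\big[(\mathbf x^\top\bar{\mathbf d})^2+\mathbf x^\top\boldsymbol\Sigma\mathbf x\big].$$
Adding (25) proves (26), after enlarging $c$. In particular, the MSD is
$$E[\|\mathbf d_n\|^2]=(1+O(\varepsilon_n))\big(\|\bar{\mathbf d}\|^2+\operatorname{tr}\boldsymbol\Sigma\big). \tag{31}$$

### C. Mean-Square Stability and Steady State

It remains to take the limits. First fix $n$, and let $b_j\in(0,\infty)$ tend to the required values in $[0,\infty]$. The solution of (5) converges by strict monotonicity, and so does (28). As $S$ is almost surely invertible, $Q$ converges almost surely. For $\mu=\infty$, its limit is the inverse of the block of $S$ on $\{j:b_j=0\}$, padded with zeros, which yields the CLS estimate. Lemma 3 bounds a moment of $\|Q\|$ of order larger than two along the sequence. Hence the first two moments of $QS\xi+QZA^{-1}v$ converge, and Theorem 1 holds for finite $n$.

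The steady state exists without the lower bound on $\lambda$ imposed in [5].

**Proposition 1.** *For every $\lambda\in(0,1)$, $E[\|\mathbf d_n\|^2]$ is bounded over $n\ge L+9$ and $0<\mu\le\infty$. The first two moments of $\mathbf d_n$ converge as $n\to\infty$.*

*Proof.* Realize $Z$ for all $n$ from one infinite sequence $z_1,z_2,\dots$. This preserves the law at each $n$. Then $S$ increases to a limit $S_\infty$ whose trace has all moments, and $Q$, $QS$, and $TT^\top$ converge almost surely. With $G=[z_1,\dots,z_{L+9}]$, we have $\|Q\|\le\lambda^{-L-8}\|G^\dagger\|^2$. By (4),
$$E[\|\mathbf J\mathbf d_n\|^2\mid Z]\le\|Q\|^2\big(\|\xi\|^2(\operatorname{tr}S_\infty)^2+\eta\operatorname{tr}S_\infty\big).$$
By (20), $E[\|G^\dagger\|^8]<\infty$. The Cauchy–Schwarz inequality and dominated convergence finish the proof. ∎

The quantities (5), (6), and (23) also converge as $n\to\infty$. Thus (24)–(26) pass to the limit, after decreasing $\varepsilon_0$ if necessary. This completes the proof of Theorem 1. ∎

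### D. Mean and Mean-Square Mismatch

Since $\mathbf m_n=\mathbf C^\top\mathbf d_n$, Theorem 1 gives
$$\|E[\mathbf m_n]-\mathbf C^\top\bar{\mathbf d}\|\le c\varepsilon_n\|\mathbf C^\top\boldsymbol\Sigma\mathbf C\|^{1/2}$$
and
$$E[\|\mathbf m_n\|^2]=(1+O(\varepsilon_n))\big(\|\mathbf C^\top\bar{\mathbf d}\|^2+\operatorname{tr}\{\mathbf C^\top\boldsymbol\Sigma\mathbf C\}\big). \tag{32}$$
The error in (32) is relative, so the formula stays accurate as the mismatch vanishes with growing $\mu$.

## V. PERFORMANCE OF CLS

### A. Mean Deviation

For $\mu=\infty$, the vector $\xi$ is supported on $\{j:b_j=\infty\}$, and $Q$ is supported on the other coordinates. Changing the signs of the rows with $b_j=\infty$ preserves $Q$ and negates $QS\xi$. Hence $E[\mathbf d_n]=\mathbf 0$ for every $\lambda$ and $n\ge L+9$. The mismatch is identically zero.

### B. Mean-Square Deviation

Define
$$\mathbf H_0=\mathbf R^{-1}-\mathbf R^{-1}\mathbf C(\mathbf C^\top\mathbf R^{-1}\mathbf C)^{-1}\mathbf C^\top\mathbf R^{-1},$$
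$$h=\ln\frac1\lambda,\qquad\gamma=(L-K)h,\qquad\psi(\gamma)=\frac1{1-e^{-\gamma}}-\frac1\gamma.$$

**Corollary 1.** *If $1-\lambda$ is below an absolute constant, the steady-state MSD of the CLS algorithm is*
$$\lim_{n\to\infty}E[\|\mathbf d_n\|^2]=\big(1+O(1-\lambda)\big)\,(1-\lambda)\,\psi(\gamma)\,(\eta+\mathbf e^\top\mathbf R\mathbf e)\operatorname{tr}\mathbf H_0, \tag{33}$$
*with an absolute implied constant.*

*Proof.* Here $\mathbf H=\mathbf H_0/\bar s$, $\mathbf H_0\mathbf R\mathbf e=\mathbf 0$, and $\mathbf H_0\mathbf R\mathbf H_0=\mathbf H_0$. Thus $\bar{\mathbf d}=\mathbf 0$ and $\boldsymbol\Sigma=(\bar\beta/\bar s^2)(\eta+\mathbf e^\top\mathbf R\mathbf e)\mathbf H_0$. Put $\rho_i=\bar t\bar P_i$. Since $\phi_b=0$, (5) and (7) give
$$\sum_i\rho_i=L-K,\qquad\frac{\bar\beta}{\bar s^2}=\frac{\sum\rho_i^2}{\sum\rho_i\,\sum\rho_i(1-\rho_i)}. \tag{34}$$
We have $\rho_i=\rho(i-1)$ for $\rho(x)=\bar t/(e^{hx}+\bar t)$. The logarithmic derivatives of $\rho$, $\rho(1-\rho)$, and $\rho^2$ are at most $2h$ in magnitude. Each sum in (34) is therefore $1+O(h)$ times the corresponding integral over $[0,\infty)$.

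With $\gamma'=\ln(1+\bar t)$, the three integrals are $\gamma'/h$, $(1-e^{-\gamma'})/h$, and their difference. Hence $\gamma'=\gamma(1+O(h))$ and $\bar\beta/\bar s^2=h\psi(\gamma')(1+O(h))$. Since $\psi\ge1/2$ and $\gamma\psi'(\gamma)$ is bounded, (33) follows from (31). ∎

The expression [5, (44)] reduces to the main term of (33) with $1/2$ in place of $\psi(\gamma)$. The function $\psi$ increases from $1/2$ to $1$. That expression is therefore asymptotically correct as $\gamma\to0$, and too small by a factor approaching two when $\gamma$ is large.

## VI. EXAMPLES

Both examples are analytical and concern the steady state.

### A. Sharpness of the Error Bound

Take $\mu=\infty$, $K=L-1$, and $\eta>0$. Let $S_q=\sum_{i\ge0}\lambda^{qi}\zeta_i^2$ with independent standard Gaussian $\zeta_i$, and let $m_q=E[S_q]=(1+O(h))/(qh)$. By (4), the covariance is exactly
$$E[S_2/S_1^2]\,(\eta+\mathbf e^\top\mathbf R\mathbf e)\mathbf H_0.$$
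As $h\to0$, $S_q/m_q-1$ is $O(\sqrt h)$ in every fixed moment. Comparison with the first $\lfloor1/h\rfloor$ terms shows that every fixed negative moment of $S_1/m_1$ stays bounded. Taylor's formula then gives
$$E\Big[\frac{S_2}{S_1^2}\Big]=\frac{m_2}{m_1^2}\Big(1-\frac{4m_3}{m_1m_2}+\frac{6m_2}{m_1^2}+O(h^{3/2})\Big)=\frac{m_2}{m_1^2}\Big(1+\frac h3+O(h^{3/2})\Big).$$
On the other hand, (34) gives $\bar t=m_1^{-1}(1+m_2/m_1^2+O(h^2))$ and
$$\frac{\bar\beta}{\bar s^2}=\frac{m_2}{m_1^2}\Big(1-\frac{2m_3}{m_1m_2}+\frac{3m_2}{m_1^2}+O(h^2)\Big)=\frac{m_2}{m_1^2}\Big(1+\frac h6+O(h^2)\Big).$$
The true covariance is thus $\big(1+(1-\lambda)/6+o(1-\lambda)\big)\boldsymbol\Sigma$. The order $1-\lambda$ in (25) and (26) cannot be improved.

### B. Mismatch of a Long Filter

Let $\mathbf C^\top\mathbf R^{-1}\mathbf C=\mathbf I$, and fix $K$, $\eta$, and $\mathbf r=\mathbf C^\top\mathbf h-\mathbf f\ne\mathbf 0$. As $\mu\to\infty$, we have $\mu\mathbf C^\top\mathbf H\to\mathbf C^\top\mathbf R^{-1}$. So $\mu^2$ times the main term of (32) tends to
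$$(\bar s+\nu)^2\|\mathbf r\|^2+\bar\beta\big[K\eta+(K+1)\|\mathbf r\|^2\big].$$
Now let $\lambda\to1$ and $L\to\infty$ with $\gamma$ fixed. By (8) and (30), this quantity is asymptotic to $\bar s^2\|\mathbf r\|^2$. The proof of Corollary 1 gives $h\bar s\to\gamma/(e^\gamma-1)$, which agrees with the penalty inflation in [10].

Under the same limits, $\mu^2$ times the MSM in [5, (36)] is asymptotic to $\|\mathbf r\|^2/h^2$. That formula therefore exceeds the true MSM by the limiting factor
$$\Big(\frac{e^\gamma-1}\gamma\Big)^2.$$
The factor is about $3$ at $\gamma=1$ and about $10$ at $\gamma=2$, and it is unbounded in $\gamma$.

## VII. CONCLUSION

For independent Gaussian input, one scalar equation determines the mean and the covariance of the rCLS and CLS estimates to within a uniformly small error. Every quadratic performance measure is obtained with the relative error $O(1-\lambda+1/(n-L))$, whatever the order, the conditioning, and the relaxation weight. The order $1-\lambda$ is attained at the steady state. The formulas justify the known CLS expression at small load and correct the known MSD and MSM expressions at larger loads. Non-Gaussian and shift-structured inputs are not covered by the proof.
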